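# How Do Influence Horizons Add Up? A Majorizing-Measure Theorem for Policy Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

When one part of a deployed language-model system is replaced, its old value keeps affecting loss for a time that depends on the part. Existing policy-regret bounds multiply the description length of the whole configuration by the longest of these times. We determine the cost that is actually necessary. Let a metric on a finite candidate family specify how long each switch is felt. Under full counterfactual feedback, the minimax policy regret over $T$ rounds is $\min\{T,\sqrt{T\Gamma}\}$ up to universal constants, where $\Gamma$ is a majorizing-measure functional with exponent $2/3$. The same formula gives the minimax regret of prediction with expert advice under arbitrary metric switching costs. We also identify all achievable candidate-dependent guarantees: each prior generates one, and no selector improves on these by more than a constant factor. For components with well-separated influence horizons, regrets add in the $\ell_{4/3}$ norm. If the guarantee must scale with the best candidate's loss instead of $T$, they add in the $\ell_1$ norm.

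## 1 Introduction

Consider an agent that maintains a software repository. Between tasks, a selector may replace its tool hints, its system prompt, or its adapter. An old hint is forgotten by the next task, an old prompt shapes the rest of a session, and an old adapter leaves code that matters for weeks. There are typically many hints to choose from and few adapters. *What does it cost to learn all of these parts at once?*

Kim et al. (2026) formalize this setting for text and parameters, with influence horizons $m_Z$ and $m_W$. Suppose each candidate's loss on its own history is revealed after every round. They show that suitably tuned lazy exponential weights (EW) with prior $\mu$ has policy regret

$$O\Big(\sqrt{T\,(1+m_{\max})\log(1/\mu(a))}\Big) \tag{1}$$

against candidate $a$, where $m_{\max}=\max\{m_Z,m_W\}$. Every bit of the prompt is thus charged at the longest horizon. Freezing one coordinate removes its horizon from the bound, but also removes candidates. As those authors point out, such upper bounds cannot rank the adaptation modes.

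Three questions remain. (i) *What is the optimal regret when different switches persist for different times?* (ii) *Which guarantees against different candidates can hold simultaneously?* (iii) *Do interactions between components make learning harder?*

We answer them up to universal constants, for every metric and every horizon. For a product of components, group the components by the dyadic scale of their horizons, and let $R_k$ be the regret of learning group $k$ alone. Joint learning then costs

$$\Big(\sum_k R_k^{4/3}\Big)^{3/4},$$

capped at $T$. Stacking one learner per scale suggests the $\ell_1$ norm, and attacking one scale at a time suggests the $\ell_2$ norm. Neither is correct, because the scales share the *variance* of a bounded loss. A scale with standard deviation $\sigma_k$ contributes $\sqrt{\sigma_k}\,R_k$, and maximizing the sum subject to $\sum_k\sigma_k^2\le1$ gives the exponent $4/3$.

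This paper makes four contributions.

- *Minimax regret.* One functional determines the optimal regret for every influence metric and every metric switching cost; see Section 3.
- *Achievable guarantees.* Priors generate all achievable regret profiles; see Section 4.
- *Family comparisons.* We give sharp rates for text-only, parameter-only, and joint selection, and separate additive from interacting losses; see Section 4.
- *Extensions.* Small-loss regret is governed by a different functional, and the improvement over (1) persists under sparse probes; see Section 5.

## 2 Configurations, Influence, and Complexity

**Histories and Feedback.** Let $\mathcal C$ contain $K$ candidates. An environment is a sequence of functions $F_t:\mathcal C^t\to[0,1]$, fixed before the selector randomizes. At round $t\le T$, the selector chooses $A_t$ and incurs $F_t(A_{1:t})$. The *diagonal loss* is $d_t(a)=F_t(a,\ldots,a)$, and $D_t(a)=\sum_{s\le t}d_s(a)$. The vector $d_t$ is revealed after round $t$. Our lower bounds hold even if all of $F_t$ is revealed.

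**Definition 1 (Influence metric).** An influence metric is a symmetric function $m:\mathcal C^2\to\{0,1,2,\ldots\}$ that vanishes on the diagonal and satisfies the triangle inequality. Distinct candidates may have distance zero. Round $t$ of a history is *settled* if $m(a_s,a_t)<t-s$ for every $s<t$.

**Assumption 1 (Metric influence).** On settled rounds, $F_t(a_{1:t})=d_t(a_t)$.

For components with horizons $m_i$, take

$$m(a,b)=\max\{m_i:a_i\ne b_i\},\qquad\max\emptyset=0. \tag{2}$$

A round is then settled exactly when each coordinate has been constant over its own window. The assumption of Kim et al. (2026), that loss depends only on these windows, therefore implies Assumption 1. Under (2), our hard environments also satisfy their assumption.

**Regret Profiles.** The selector knows $m$ and $T$. Its *profile* and the minimax policy regret are

$$R(a)=\sup_F\Big\{\mathbb E\sum_{t=1}^TF_t(A_{1:t})-D_T(a)\Big\},\qquad\mathcal R_T=\inf_{\text{selectors}}\max_aR(a),$$

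where $F$ ranges over environments satisfying Assumption 1. The zero environment shows that $R(a)\ge0$.

**Switching Costs.** In the *switching-cost variant*, the selector instead pays $\sum_td_t(A_t)+\sum_{t\ge2}m(A_{t-1},A_t)$, and $m$ may take nonnegative real values. Theorems 1–3 hold verbatim for this variant, and their proofs cover both models.

**Complexity.** Put $\rho(a,b)=m(a,b)+\mathbf 1\{a\ne b\}$ and $B(a,r)=\{b:\rho(a,b)\le r\}$. Diameters refer to $\rho$. Logarithms are natural, and $\lesssim,\gtrsim,\asymp$ hide only universal constants.

**Definition 2 (Influence-weighted description length).** For a prior $\mu$ and $p\in\{1/2,2/3\}$, let

$$I_p(\mu,a)=\int_0^\infty\Big(\log\frac1{\mu(B(a,r))}\Big)^p\,\mathrm d(r^p).$$

Define $\Gamma_\mu(a)=I_{2/3}(\mu,a)^{3/2}$ and $\Gamma=\inf_\mu\max_a\Gamma_\mu(a)$.

We always have $\Gamma_\mu(a)\le(1+m_{\max})\log(1/\mu(a))$, where $m_{\max}=\max m$. Equality holds when all switches have the same influence. The quantity $\Gamma^{2/3}$ is the majorizing-measure form of Talagrand's functional $\gamma_{3/2}$ for the metric $\rho^{2/3}$.

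Appendix A states the supporting lemmas, and Appendix B contains all proofs.

## 3 Selection and Minimax Policy Regret

**Theorem 1 (Minimax policy regret).** For every finite family, every influence metric, and every $T\ge1$,

$$\mathcal R_T\asymp\min\{T,\sqrt{T\Gamma}\}.$$

**Marginal Rules.** A *marginal rule* maps $d_1,\ldots,d_{t-1}$ to a distribution $q_t$, for $t\le T+1$. Its round-$t$ *charge* is

$$\chi_t=\langle q_t,d_t\rangle+W_m(q_t,q_{t+1}),$$

where $W_m$ is the optimal transport cost for $m$. To deploy the rule, draw $A_1\sim q_1$ and move along optimal couplings. Then $A_t\sim q_t$, and the expected total loss is at most $\sum_t\chi_t$ in both models; see Lemma 1.

**Nested Exponential Weights.** Take a rooted tree in which each internal node $v$ has $N_v\ge2$ children, a rate $\eta_v>0$, and positive child weights $\pi(u)$ summing to one. Write $v\prec a$ when $v$ is an internal node above leaf $a$, and $v^a$ for its child toward $a$. Given a vector $x$ on the leaves, set $\Phi_a=x(a)$ and

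$$\Phi_v=-\frac1{\eta_v}\log\sum_{u\text{ child of }v}\pi(u)e^{-\eta_v\Phi_u},\qquad q(u\mid v)=\pi(u)e^{-\eta_v(\Phi_u-\Phi_v)}. \tag{3}$$

Let $\Phi(x)$ be the root value, and let $q[x]$ be the law of the leaf reached by these transitions.

Our selector uses $q_t=q[D_{t-1}]$ on a hierarchical clustering of the candidates. It takes uniform child weights and rates $\eta_v\propto(\log N_v)^{1/3}\Delta_v^{-2/3}$, where $\Delta_v$ is the diameter of cluster $v$. Persistent choices are thus made first and learned slowly.

**Proposition 1 (Upper bound on a subfamily).** For every nonempty $S\subseteq\mathcal C$ and every prior $\mu$, some marginal rule supported on $S$ has $\chi_t\le2$ and

$$\sum_t\chi_t-\min_{a\in S}D_T(a)\lesssim\min\Big\{T,\sqrt{T\max_{a\in S}\Gamma_\mu(a)}\Big\}.$$

**Proposition 2 (Lower bound on a subfamily).** For every nonempty $S\subseteq\mathcal C$, there is a prior $\nu$ supported on $S$ such that every selector on $\mathcal C$ satisfies

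$$\max_{a\in S}R(a)\gtrsim\min\Big\{T,\sqrt{T\max_{a\in S}\Gamma_\nu(a)}\Big\}.$$

The lower bound attacks all scales simultaneously, using random signs $\xi_k$ held for different lengths of time. Their weighted sum would leave the loss range, so we use the imaginary part of $\prod_k(1+\mathrm i\sigma_k\xi_k)$. This product is bounded when $\sum_k\sigma_k^2\le1$. It is also multilinear, which prevents a cheap switch from exploiting a slowly changing sign.

## 4 Priors and Family Comparisons

A selector may want a strong guarantee against text-only candidates while remaining competitive with all others. The next theorem describes every tradeoff of this kind.

**Theorem 2 (Achievable regret profiles).** Fix any finite family, influence metric, and $T\ge1$.

(a) For every prior $\mu$, a single selector satisfies $R(a)\lesssim\min\{T,\sqrt{T\Gamma_\mu(a)}\}$ for all $a$.

(b) For every selector, some prior $\mu$ satisfies $R(a)\gtrsim\min\{T,\sqrt{T\Gamma_\mu(a)}\}$ for all $a$.

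Part (a) needs no comparator-dependent tuning and loses no logarithmic factor.

**Product Families.** Let component $i$ have $K_i\ge2$ values and horizon $m_i$, and give the product the metric (2). Group the components by scale:

$$C_k=\sum_{i:\;2^k\le1+m_i<2^{k+1}}(1+m_i)\log K_i.$$

**Corollary 1 (The $4/3$ law).** For $p\in\{1/2,2/3\}$, we have $\inf_\mu\max_aI_p(\mu,a)\asymp\sum_kC_k^p$. Hence

$$\mathcal R_T\asymp\min\Big\{T,\ \sqrt T\Big(\sum_kC_k^{2/3}\Big)^{3/4}\Big\}.$$

**Proposition 3 (Additive losses).** If $d_t(a)=\sum_ig_{t,i}(a_i)$ for all $t$, separate EW learners for the components achieve policy regret at most $2\sqrt{T\sum_kC_k}$.

For example, take $n$ components with $1+m_i=2^i$ and $K_i=2^{2^{n-i}}$, so that each scale has $C_k=C:=2^n\log2$. For large $T$, the minimax regret has order $n^{3/4}\sqrt{CT}$. Additive losses cost at most $2n^{1/2}\sqrt{CT}$, so interactions raise the regret by an unbounded factor. Bound (1) has order $2^{n/2}\sqrt{CT}$.

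**Text and Parameters.** Let $\mathcal C=\mathcal Z\times\mathcal W$, with at least two values in each coordinate and $m_Z\le m_W$. The other ordering is symmetric. Put $C_Z=(1+m_Z)\log|\mathcal Z|$ and $C_W=(1+m_W)\log|\mathcal W|$, and let $w_0$ denote the base parameters.

**Corollary 2 (Comparison of adaptation modes).** The following rates are understood to be capped at $T$.

(a) The minimax regrets within the text-only, parameter-only, and joint families have orders $\sqrt{TC_Z}$, $\sqrt{TC_W}$, and $\sqrt{T(C_Z+C_W)}$.

(b) One joint selector has $R(z,w_0)\lesssim\sqrt{TC_Z}$ for all $z$, together with

$$\max_aR(a)\lesssim\sqrt{T\Big[C_Z+C_W+(1+m_W)\log\Big(1+\frac{1+m_W}{C_Z}\Big)\Big]}.$$

This order is optimal among selectors that meet the first bound with any fixed constant.

A selector can therefore keep the text-only guarantee, which does not involve $m_W$, without restricting its family. The logarithmic term is the full price of doing so.

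## 5 Small Losses and Sparse Feedback

**Small Losses.** With uniform switching costs, $T$ can be replaced in the leading term by a bound $L$ on the best candidate's loss (Kalai and Vempala, 2005). This fails for general metrics. Let $\mathcal R^{\rm loss}(L)$ be the supremum over $T$ of the minimax regret on environments with $\min_aD_T(a)\le L$. Put $\Lambda=\inf_\mu\max_aI_{1/2}(\mu,a)^2$.

**Theorem 3 (Minimax small-loss regret).** For $K\ge2$ and $L\ge\Lambda$,

$$\mathcal R^{\rm loss}(L)\asymp\sqrt{L\Lambda}.$$

Here $\sqrt\Lambda$ is the Gaussian functional $\gamma_2$ of the metric $\sqrt\rho$. For products, the rate is $\sum_k\sqrt{LC_k}$. In the example of Section 4, this is $n\sqrt{CL}$ rather than $n^{3/4}\sqrt{CL}$.

**Sparse Probes.** Suppose the selector sees only one probe per round. It names a candidate $J_t$ and receives a $[0,1]$-valued sample with mean $d_t(J_t)$, drawn with fresh independent noise.

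**Corollary 3 (One probe per round).** For $T\ge K$ and every prior $\mu$, one selector achieves, for all $a$,

$$R(a)\lesssim\sqrt{T\,[\Gamma_\mu(a)+K\log(1/\mu(a))]}.$$

The corresponding bound of Kim et al. (2026) has $m_{\max}\log(1/\mu(a))$ in place of $\Gamma_\mu(a)$.

## 6 Related Work

**Switching Costs and Policy Regret.** Arora et al. (2012) introduced policy regret. Lazy algorithms (Kalai and Vempala, 2005; Geulen et al., 2010) underlie (1) and are optimal for uniform switching costs; see Altschuler and Talwar (2018). For a general metric, they give a bound in terms of its diameter. Koren et al. (2017) characterize the *bandit* problem with metric costs through covering numbers, up to logarithmic factors. Recent work on switching costs treats feedback graphs (Cesa-Bianchi et al., 2026), the exact bandit rate (Gan, 2026), and continuum limits (arXiv:2612.29752). We know of no earlier characterization for experts under arbitrary metrics.

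**Candidate-Dependent Guarantees.** Koolen (2013) studies the Pareto frontier of regret without switching costs. Even-Dar et al. (2008) obtain nearly zero regret to a favored expert, and Daniely and Mansour (2019) do so with switching costs. Theorem 2(a) uses that idea at each complexity level. Zhang et al. (2022) give prior-adaptive bounds for a uniform movement penalty. Inequality (4) is an offset condition of the kind used by Foster et al. (2015).

**Trees and Chaining.** Nested entropic rules appear in metrical task systems (Coester and Lee, 2019) and nested bandits (Martin et al., 2022). Coupling successive marginals goes back to Blum and Burch (2000). Cesa-Bianchi and Lugosi (1999) chain over distances between predictions rather than over switching costs. Lemma 2 adapts the greedy partitioning of Talagrand (1992), and the complex Riesz product is a device of Salem and Zygmund (1947). Our contributions are the variance bound on movement, the matching adversaries with many time scales, and the resulting characterizations.

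## 7 Conclusion

The cost of adaptation is a description length in which each part of the description is weighted by how long a change to it persists. Different time scales combine through a $4/3$ law. This quantity determines the minimax regret and all achievable regret profiles, so adaptation modes can be compared through matching upper and lower bounds.

## A Supplementary Theory

**Lemma 1 (Unsettled rounds).** A history has at most $\sum_{t\ge2}m(a_{t-1},a_t)$ unsettled rounds.

A *covering tree* of $S$ has leaf set $S$. We write $\Delta_v$ for the diameter of the leaves below $v$.

A *packing tree* in $S$ has distinct points of $S$ as leaves and a label $s_v\in\{1,2,4,\ldots\}$ at each internal node. Leaves below different children of $v$ must be at $\rho$-distance at least $s_v$. Each internal child $u$ of $v$ must have $s_u\le s_v/2$.

**Lemma 2 (Covering and packing trees).** Let $p\in\{1/2,2/3\}$ and $\emptyset\ne S\subseteq\mathcal C$.

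(a) For every prior $\mu$, some covering tree of $S$ satisfies

$$\max_a\sum_{v\prec a}(\Delta_v\log N_v)^p\lesssim\max_{a\in S}I_p(\mu,a).$$

(b) Some packing tree in $S$ and some prior $\nu$ supported on $S$ satisfy

$$\max_{a\in S}I_p(\nu,a)\lesssim\min_{\text{leaves }a}\sum_{v\prec a}(s_v\log N_v)^p.$$

**Lemma 3 (Movement of nested weights).** In (3), put $q^\theta=q[x+\theta g]$. Let $q^\theta(v)$ be the probability of visiting $v$, and let $M_v$ be the conditional mean of $g$ given that visit. For any numbers $\Delta_v\ge0$, define

$$V(\theta)=\frac12\sum_vq^\theta(v)\,\eta_v\Delta_v\sum_uq^\theta(u\mid v)\,|M_u-M_v|.$$

(a) $\frac{\mathrm d}{\mathrm d\theta}\Phi(x+\theta g)=\langle q^\theta,g\rangle$.

(b) If $f$ has oscillation at most $\Delta_v$ on the leaves below each $v$, then $|\frac{\mathrm d}{\mathrm d\theta}\langle q^\theta,f\rangle|\le V(\theta)$.

(c) $\Phi(0)=0$, and $\Phi(x)\le x(a)+\sum_{v\prec a}\eta_v^{-1}\log(1/\pi(v^a))$ for every leaf $a$.

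**Lemma 4 (Lipschitz forecasts).** Let $Y_t(a)\in[0,1/2]$, $a\in S$, be a random table adapted to a finite filtration $(\mathcal F_t)$ with $\mathcal F_0$ trivial. Put $h_t(a)=\mathbb E[\sum_{s=t}^TY_s(a)\mid\mathcal F_{t-1}]$. Suppose that $h_1\equiv\bar L$ and that $|h_t(a)-h_t(b)|\le m(a,b)/4$ always holds.

Define $F_t(a_{1:t})=Y_t(a_t)$ if round $t$ is settled and $a_t\in S$, and $F_t=1$ otherwise. Then every selector has expected total loss at least $\bar L$. In particular,

$$\mathbb E\min_{a\in S}\{D_T(a)+R(a)\}\ge\bar L. \tag{4}$$

**Lemma 5 (Sums of signs).** Let $U_n$ be a sum of $n$ independent uniform signs.

(a) $\Pr(U_n\ge\sqrt{nk/8})\ge11^{-k}$ for integers $1\le k\le n$.

(b) For $N\ge2$, the maximum of zero and $N-1$ independent copies of $U_n$ has mean at least $c_0\sqrt{n\min\{n,\log N\}}$, for a universal $c_0\in(0,1)$. The same holds for the maximum of $N$ independent copies.

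**Lemma 6 (Two-candidate tradeoff).** If $a\ne b$ and $R(a)\le R(b)\le T/400$, then $R(a)>0$ and

$$\rho(a,b)\Big(1+\log\frac{R(b)}{R(a)}\Big)\lesssim\frac{R(b)^2}T.$$

## B Proofs

### B.1 Supporting Lemmas

**Proof of Lemma 1.** Set $Q_1=0$ and $Q_t=(Q_{t-1}-1)^++m(a_{t-1},a_t)$. The triangle inequality gives $Q_t\ge m(a_s,a_t)-(t-s-1)$ for $s<t$. Hence $Q_t\ge1$ on unsettled rounds. Since $Q_t$ is an integer, summing the recursion gives

$$\sum_{t\ge2}m(a_{t-1},a_t)=Q_T+\sum_{t<T}\mathbf 1\{Q_t\ge1\}\ge\sum_{t\le T}\mathbf 1\{Q_t\ge1\}.\qquad\square$$

**Proof of Lemma 2.** Singletons are trivial, so let $\Delta=\operatorname{diam}S\ge1$.

*(a)* Take two points of $S$ at distance $\Delta$. Their open balls of radius $\Delta/2$ are disjoint, so one has mass at most $1/2$. Therefore

$$\max_{a\in S}I_p(\mu,a)\ge(\Delta/3)^p. \tag{5}$$

Put $r_k=2^{-k}\Delta$. Starting from $S$, we build nested partitions whose level-$k$ cells have diameter at most $r_k$, and stop once $r_k<1$. To split a level-$k$ cell, repeatedly choose a remaining point $x_i$ maximizing $\mu(B(x_i,r_k/8))$. The $i$th piece consists of the remaining points within distance $r_k/4$ of $x_i$.

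The balls $B(x_i,r_k/8)$ are disjoint. If $a$ lies in piece $i$, each of the first $i$ balls has mass at least $\mu(B(a,r_k/8))$. Thus $i\le1/\mu(B(a,r_k/8))$.

Represent this split by a chain of nodes $j=0,1,\ldots$. The children of node $j$ are the unattached pieces with $i\le2^{2^j}$, together with node $j+1$ if pieces remain. Node $j$ has $\log N_j\lesssim2^j$, and piece $i$ is attached at a node with $2^j\lesssim1+\log i$. Summing a geometric series, the chain contributes to the branch of $a$ at most a constant times

$$r_k^p+\Big(r_k\log\frac1{\mu(B(a,r_k/8))}\Big)^p.$$

The first terms sum to $O(\Delta^p)$, which (5) controls. The second is at most a constant times the part of $I_p(\mu,a)$ over $[r_k/16,r_k/8]$. Sum over $k$ and contract nodes with one child.

*(b)* Let $P(A)$ be the largest value of $\min_a\sum_{v\prec a}(s_v\log N_v)^p$ over packing trees in $A$. It is monotone in $A$, and a two-leaf tree gives $P(S)\gtrsim\Delta^p$.

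Suppose $s\in\{1,2,4,\ldots\}$, and nonempty sets $H_1,\ldots,H_i\subseteq A$ have diameters below $s$ and mutual distances at least $s$. Joining their optimal trees under a root labeled $s$ gives

$$P(A)\ge(s\log i)^p+\min_jP(H_j). \tag{6}$$

For $i=1$, this is monotonicity.

Let $n$ be least with $8^n>\Delta$, and now put $r_k=8^{n-k}$. We build nested partitions whose level-$k$ cells $A_k(a)$ have diameter below $r_k$. Thus $A_0(a)=S$ and $A_n(a)=A_{n+1}(a)=\{a\}$.

To split a level-$k$ cell, put $\delta=r_{k+2}$. With $E$ the set of remaining points, choose $x_i\in E$ to maximize $P(H_i)$, where $H_i=\{y\in E:\rho(x_i,y)<\delta\}$. Remove the piece $\{y\in E:\rho(x_i,y)<4\delta\}$, whose diameter is below $r_{k+1}$. The sets $H_i$ have diameters below $2\delta$ and mutual distances above $2\delta$, so (6) applies with $s=\max\{2\delta,1\}$.

Let $i_k$ be the index of the piece containing $a$. The cell $A_{k+2}(a)$ lies in this piece and has diameter below $\delta$. The greedy choice therefore gives $P(H_j)\ge P(A_{k+2}(a))$ for all $j\le i_k$. By (6),

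$$(2r_{k+2}\log i_k)^p\le P(A_k(a))-P(A_{k+2}(a)).$$

Telescoping gives $\sum_{k<n}(r_k\log i_k)^p\lesssim P(S)$.

Define $\nu$ by dividing each cell's mass among its pieces in proportion to $1/(i(i+1))$. Piece $i$ receives a fraction at least $1/(2i^2)$. The ball $B(a,r)$ contains $A_k(a)$ when $r\ge r_k$, and always contains $A_n(a)$. By subadditivity of $y\mapsto y^p$,

$$I_p(\nu,a)\le\sum_{k<n}r_k^p\Big(\sum_{l\le k}(1+2\log i_l)\Big)^p\lesssim\sum_{l<n}r_l^p\big(1+(\log i_l)^p\big)\lesssim P(S).\qquad\square$$

**Proof of Lemma 3.** Differentiating (3) upward from the leaves gives $\frac{\mathrm d}{\mathrm d\theta}\Phi_v=M_v$, which proves (a). It also gives

$$\tfrac{\mathrm d}{\mathrm d\theta}q^\theta(u\mid v)=-\eta_vq^\theta(u\mid v)(M_u-M_v).$$

Let $f_u$ be the conditional mean of $f$ at $u$. The product rule yields

$$\tfrac{\mathrm d}{\mathrm d\theta}\langle q^\theta,f\rangle=-\sum_vq^\theta(v)\eta_v\sum_uq^\theta(u\mid v)(M_u-M_v)f_u.$$

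Each inner sum is unchanged if a constant is subtracted from all its $f_u$. Centering makes $|f_u|\le\Delta_v/2$, which proves (b). For (c), keep only the child $v^a$ in each sum in (3). $\square$

**Proof of Lemma 4.** Call round $t$ *good* if it is settled and $A_t\in S$. Let $X_t$ be the configuration used at the latest good round up to $t$. Before the first good round, let $X_t$ be a point of $S$ that is $m$-nearest to $A_1$.

Between consecutive good rounds $s<t$, the path $X$ moves by at most $t-s-1$. At the first good round $t$, it moves by at most $2m(A_1,A_t)\le2(t-1)$. Its total movement is thus at most twice the number of bad rounds. Each bad round costs $1\ge Y_t(X_t)+1/2$, so the selector's loss is at least

$$\sum_tY_t(X_t)+\frac14\sum_{t\ge2}m(X_{t-1},X_t). \tag{7}$$

In the switching-cost variant, call a round good if $A_t\in S$. Then $X$ moves at most twice as far as $A$, and (7) is again a lower bound.

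Condition on the selector's coins, so that $X_t$ is $\mathcal F_{t-1}$-measurable. Then $\mathbb EY_t(X_t)=\mathbb E[h_t(X_t)-h_{t+1}(X_t)]$, with $h_{T+1}=0$. Summing gives

$$\mathbb E\sum_tY_t(X_t)=\bar L+\sum_{t\ge2}\mathbb E[h_t(X_t)-h_t(X_{t-1})].$$

By the Lipschitz condition, (7) has mean at least $\bar L$. On each realized table, the selector's expected loss is at most $\min_a\{D_T(a)+R(a)\}$. This proves (4). $\square$

**Proof of Lemma 5.** Since $\mathbb EU_l^4\le3l^2$, the Paley–Zygmund inequality and symmetry give $\Pr(U_l\ge\sqrt l/2)\ge3/32>1/11$. For (a), apply this to a partition of the signs into $k$ groups, each of size at least $n/(2k)$.

For (b), take $k=\min\{n,\lceil\log_{11}N\rceil\}$. Each copy reaches $\sqrt{nk/8}$ with probability at least $1/(11N)$. One of $N-1$ copies therefore does so with probability at least $1-e^{-1/22}$. By Jensen's inequality, replacing zero with another independent copy cannot lower the expected maximum. $\square$

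**Proof of Lemma 6.** Let $\tau=\min\{\lfloor\rho(a,b)\rfloor,T\}$ and $n=\lfloor T/\tau\rfloor$, so that $n\tau\ge T/2$. Let $\xi_t$ be an independent uniform sign on each of $n$ blocks of length $\tau$, and zero afterward. Set $Y_t(a)=1/4$ and $Y_t(b)=(1-\xi_t)/4$. The forecasts differ by at most $(\tau-1)/4\le m(a,b)/4$. Hence (4) and $R(a)\ge0$ imply

$$R(a)\ge\mathbb E\big(\tau U_n/4-R(b)\big)^+.$$

Put $y=R(b)^2/(\tau T)$ and $k=\lfloor1024y\rfloor+1$. Then $\sqrt{\tau Tk}>32R(b)$, and $R(b)\le T/400$ gives $k\le n$. By Lemma 5(a), $\tau U_n/4\ge\sqrt{\tau Tk}/16$ with probability at least $11^{-k}$. Therefore

$$R(a)\ge11^{-k}\sqrt{\tau Tk}/32>11^{-k}R(b).$$

If $k=1$, this and $R(b)\ge R(a)$ give $y\ge352^{-2}$. If $k>1$, then $y\ge1/1024$. In both cases $k\lesssim y$. Also $\tau\ne T$, since $\tau=T$ would force $y\le400^{-2}$. Thus $\tau\ge\rho(a,b)/2$ and $1+\log(R(b)/R(a))\lesssim y$. $\square$

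### B.2 Selection and Minimax Policy Regret

**Proof of Proposition 1.** Take the tree of Lemma 2(a) with $p=2/3$, and let $\Sigma$ be its largest branch sum. If $|S|=1$ or $\Sigma^{3/2}>T$, a constant rule suffices. Otherwise use uniform child weights and $q_t=q[D_{t-1}]$.

Apply Lemma 3 with $x=D_{t-1}$ and $g=d_t$. Every function that is $1$-Lipschitz for $m$ satisfies the condition in part (b). Kantorovich–Rubinstein duality thus gives $W_m(q_t,q_{t+1})\le\int_0^1V$.

The function $d_t$ also satisfies that condition, because $\Delta_v\ge1$. Hence $\langle q_t,d_t\rangle\le\langle q^\theta,d_t\rangle+\int_0^1V$ for all $\theta\in[0,1]$. Integrating over $\theta$ and using part (a),

$$\chi_t\le\Phi(D_t)-\Phi(D_{t-1})+2\int_0^1V(\theta)\,\mathrm d\theta. \tag{8}$$

Along a random path drawn from $q^\theta$, the values $M_v$ form a martingale ending at $d_t(a)\in[0,1]$. Its squared increments have total mean $\operatorname{Var}d_t(a)\le1/4$. By Cauchy–Schwarz,

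$$2V=\mathbb E\sum_{v\prec a}\eta_v\Delta_v|M_{v^a}-M_v|\le\frac12\max_a\Big(\sum_{v\prec a}\eta_v^2\Delta_v^2\Big)^{1/2}.$$

Choose $\eta_v=\lambda(\log N_v)^{1/3}\Delta_v^{-2/3}$. Then $2V\le\lambda\sqrt\Sigma/2$, and Lemma 3(c) gives $\Phi(D_T)\le D_T(a)+\Sigma/\lambda$. With $\lambda=\Sigma^{1/4}\sqrt{2/T}$,

$$\sum_t\chi_t-D_T(a)\le\frac\Sigma\lambda+\frac{\lambda T\sqrt\Sigma}2=\sqrt{2T}\,\Sigma^{3/4}.$$

Finally, $\Sigma^{3/2}\le T$ gives $V\le1$, so $\chi_t\le2$. $\square$

**Proof of Proposition 2.** Singletons are trivial. Otherwise take the tree and prior of Lemma 2(b) with $p=2/3$. Let $P$ be the smallest branch sum, and put $G=\min\{T,P^{3/2}\}$. It suffices to show that $R(a)\gtrsim\sqrt{TG}$ for some leaf.

*Amplitudes and holding times.* From the root downward, define $\sigma_v\ge0$ by

$$\sigma_v^2=\min\Big\{\Big(\frac{s_v\log N_v}G\Big)^{2/3},\ 1-\sum_{v'\text{ strictly above }v}\sigma_{v'}^2\Big\}.$$

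Replace each highest node with $\sigma_v=0$ by one of its leaves. Every branch now has $\sum_v\sigma_v^2=1$, and every internal node has $0<\sigma_v^3G\le s_v\log N_v$.

If $s_v\ge2$, set $\alpha_v=\sigma_v$ and $\tau_v=\lceil s_v/\sigma_v\rceil$. If $s_v=1$, set $\alpha_v=\tau_v=1$. The second case occurs at most once on each branch. It follows that

$$\sum_{v\prec a}\alpha_v^2\le2,\qquad\alpha_v(\tau_v-1)\le s_v\mathbf 1\{s_v\ge2\},\qquad\tau_v\log N_v\ge(\sigma_v^2/\alpha_v)^2G. \tag{9}$$

*The table.* For each $v$, divide time into $n_v=\lceil T/\tau_v\rceil$ blocks of length $\tau_v$, the last possibly shorter. Give each child $u$ of $v$ an independent uniform sign on each block, and write $\xi_t(u)$ for its sign at round $t$. On the leaves, define

$$Z_t(a)=\prod_{v\prec a}\big(1+\mathrm i\,\alpha_v\xi_t(v^a)\big),\qquad Y_t(a)=\frac14-\frac{\operatorname{Im}Z_t(a)}{100}.$$

By (9), every subproduct has modulus at most $e$. Thus $Y_t(a)\in[0,1/2]$. Its mean is $1/4$.

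*Forecasts.* Let $\mathcal F_t$ contain the signs of all blocks begun by round $t$. For $t'\ge t$, we obtain $\mathbb E[Z_{t'}(a)\mid\mathcal F_{t-1}]$ by replacing the unrevealed signs with zero. A revealed sign of a child of $v$ remains in use for at most $\tau_v-1$ rounds $t'\ge t$.

Suppose the branches of $a$ and $b$ separate at $v$. Compare each conditional product with its factors above $v$, which are common to both, by telescoping over the remaining factors. Each revealed sign of a child of $v'$ contributes at most $e\alpha_{v'}$. Summing over $t'$,

$$|h_t(a)-h_t(b)|\le\frac e{100}\sum_{v'}\alpha_{v'}(\tau_{v'}-1),$$

where $v'$ runs from $v$ downward along each of the two branches. If $s_v=1$, this sum is zero. Otherwise it is at most $4s_v\le8m(a,b)$, by (9), the halving of labels, and $m(a,b)\ge s_v-1$. Since $8e/100<1/4$, Lemma 4 applies on the leaves with $\bar L=T/4$.

*The comparator.* At each $v$, consider the child whose $n_v$ signs have the largest sum, with ties broken uniformly. By symmetry, conditionally on that child's identity, all its signs have the same mean $b_v$. Lemma 5(b) gives $b_v\ge c_0\min\{1,\sqrt{(\log N_v)/n_v}\}$.

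Put $\varepsilon=c_0\sqrt{G/(2T)}\le1$. Either $n_v=1$ or $n_v\le2T/\tau_v$. In both cases, (9) and $\sigma_v^2/\alpha_v\le1$ give $b_v\ge\varepsilon\sigma_v^2/\alpha_v$. Select the best child with probability $\varepsilon\sigma_v^2/(\alpha_vb_v)$, and a uniformly random child otherwise. Each sign of the selected child then has mean exactly $\varepsilon\sigma_v^2/\alpha_v$, conditionally on its identity.

Follow the selected children to a leaf $a^\star$. Different nodes use disjoint signs and independent coins. Given all selections, the factors of $Z_t(a^\star)$ are therefore independent, and

$$\mathbb E[Z_t(a^\star)\mid\text{selections}]=\prod_{v\prec a^\star}(1+\mathrm i\,\varepsilon\sigma_v^2).$$

This product has modulus at least one. Its argument $\sum_v\arctan(\varepsilon\sigma_v^2)$ lies in $[\pi\varepsilon/4,\varepsilon]$, so its imaginary part is at least $\varepsilon/2$. Hence $\mathbb ED_T(a^\star)\le T/4-\varepsilon T/200$. By (4), $\max_{a\in S}R(a)\ge\varepsilon T/200\gtrsim\sqrt{TG}$. $\square$

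**Proof of Theorem 1.** Apply Propositions 1 and 2 with $S=\mathcal C$. $\square$

### B.3 Priors and Family Comparisons

**Proof of Theorem 2(a).** Let $a_0$ minimize $\Gamma_\mu$, and put $\gamma_j=2^j\Gamma_\mu(a_0)$. If $\gamma_0=0$, then $\mu=\delta_{a_0}$ and we always play $a_0$. Otherwise let $S_0=\{a_0\}$ and $S_j=\{a:\Gamma_\mu(a)\le\gamma_j\}$ for $j\ge1$.

*Diameters.* Let $a\in S_j$ have $\rho(a,a_0)=2r>0$, and let $\epsilon$ be the mass of the open ball of radius $r$ about $a$. The corresponding ball about $a_0$ has mass at most $1-\epsilon$. Hence $\gamma_j\ge r\log(1/\epsilon)$ and $\gamma_0\ge r\epsilon$. Use the first inequality if $\epsilon\le2^{-(j+1)/2}$, and the second otherwise. Both give $r(j+1)\le3\gamma_j$, so

$$\operatorname{diam}S_j\le\Delta_j:=12\gamma_j/(j+1).$$

*Combination.* Let $J$ be the largest $j\ge1$ with $\gamma_j\le T/108^2$, or zero if there is none. For $j\le J$, run the rule of Proposition 1 on $S_j$, with marginals $q_t^j$ and charges $\chi_t(j)\in[0,2]$.

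Build a tree with leaves $0,\ldots,J$, and let $v_0$ be leaf $0$. For $j\ge1$, node $v_j$ has children $v_{j-1}$ and leaf $j$, with weights $1-2^{-j}$ and $2^{-j}$. Its rate is $\eta_j=(j+1)/\sqrt{T\gamma_j}$. Set $\beta_0=0$ and $\beta_j=9\eta_j\Delta_j=108\sqrt{\gamma_j/T}\le1$. Define

$$w_t=q\Big[\sum_{s<t}(\chi_s+\beta)\Big],\qquad q_t=\sum_jw_t(j)\,q_t^j.$$

Apply Lemma 3 with $g=\chi_t+\beta\in[0,3]^{J+1}$, and write $w^\theta$ for the interpolated weights. At a binary node with branch probabilities $y$ and $1-y$, the inner sum in $V$ is at most $6y(1-y)$. Therefore

$$V(\theta)\le3\sum_{j\ge1}w^\theta(j)\eta_j\Delta_j=\tfrac13\langle w^\theta,\beta\rangle.$$

If $f$ is $1$-Lipschitz for $m$, then $j\mapsto\langle q_{t+1}^j,f\rangle$ satisfies the condition in Lemma 3(b). So does $\chi_t/2$: its oscillation below $v_j$ is zero if $S_j=\{a_0\}$, and at most $1\le\operatorname{diam}S_j$ otherwise.

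Move from $q_t$ to $q_{t+1}$ by updating first the rules and then their weights. By convexity of $W_m$ and duality, the mixture's charge is at most

$$\langle w_t,\chi_t\rangle+\int_0^1V\le\int_0^1\big(\langle w^\theta,\chi_t\rangle+3V\big)\,\mathrm d\theta\le\int_0^1\langle w^\theta,\chi_t+\beta\rangle\,\mathrm d\theta.$$

The right side is the increment of $\Phi$. For $1\le j\le J$ and $a\in S_j$, Lemma 3(c) bounds the total charge by

$$\sum_t\chi_t(j)+T\beta_j+\frac{j\log2}{\eta_j}+\sum_{k=1}^J\frac{2^{1-k}}{\eta_k}\le D_T(a)+O(\sqrt{T\gamma_j}).$$

Here the last sum is $O(\sqrt{T\gamma_0})$. The least $j\ge1$ with $a\in S_j$ has $\gamma_j\le2\Gamma_\mu(a)$, which proves the claim when this index is at most $J$. Otherwise $\Gamma_\mu(a)\ge\gamma_J\gtrsim T$, and comparison with leaf $0$ bounds the total charge by $O(T)$. $\square$

**Proof of Theorem 2(b).** Fix a universal $c\le1/400$ smaller than the constant in Proposition 2, and let $S=\{a:R(a)\le cT\}$. Outside $S$, the claim holds for any prior. Let $a_0$ minimize $R$. If $|S|\le1$, take $\mu=\delta_{a_0}$.

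Otherwise $R(a_0)>0$ by Lemma 6. For $j\ge0$, put

$$\gamma_j=2^jR(a_0)^2/T,\qquad S_j=\{a\in S:R(a)^2\le T\gamma_j\},\qquad\Delta_j=\operatorname{diam}S_j.$$

Proposition 2 gives priors $\nu_j$ on $S_j$ with $\max_{a\in S_j}\Gamma_{\nu_j}(a)\lesssim\gamma_j$.

For $a\in S_j$, let $u=R(a)^2/R(a_0)^2\in[1,2^j]$. Lemma 6 gives $\rho(a_0,a)\lesssim\gamma_0u/(1+\log u)$. This bound increases with $u$, so $\Delta_j\lesssim\gamma_j/(j+1)$.

Define $\mu=\frac34\sum_{j\ge0}4^{-j}\nu_j$, and fix $a\in S_j$. Since $\mu\ge4^{-(j+1)}\nu_j$, radii below $\Delta_j$ contribute to $I_{2/3}(\mu,a)$ at most

$$I_{2/3}(\nu_j,a)+\big((j+1)\Delta_j\log4\big)^{2/3}\lesssim\gamma_j^{2/3}.$$

For $k\ge j$ and $\Delta_k\le r<\Delta_{k+1}$, the ball $B(a,r)$ contains $S_k$ and has mass at least $1-4^{-(k+1)}$. These radii contribute at most $(4^{-k}\Delta_{k+1})^{2/3}\lesssim(2^{-k}\gamma_0)^{2/3}$. Radii at least $\operatorname{diam}S$ contribute nothing.

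Summing gives $\Gamma_\mu(a)\lesssim\gamma_j$. The least $j$ with $a\in S_j$ has $\gamma_j\le2R(a)^2/T$. $\square$

**Proof of Corollary 1.** Let $H(r)=\sum_{i:1+m_i>r}\log K_i$. Balls of radius $r$ partition $\mathcal C$ into $e^{H(r)}$ classes of equal size. The uniform prior therefore has $I_p=\int H(r)^p\,\mathrm d(r^p)$ at every point.

For any prior, when $H(r)>0$, at most a fraction $e^{-H(r)/2}\le2^{-1/2}$ of the classes have mass above $e^{-H(r)/2}$. Averaging $I_p(\mu,a)$ over uniform $a$ shows that the uniform prior is optimal up to a constant.

Let $H_k\asymp2^{-k}C_k$ be the sum of $\log K_i$ over group $k$. Then $H(r)\ge H_k$ on $[2^{k-1},2^k)$, while $H(r)^p\le\sum_kH_k^p\mathbf 1\{r<2^{k+1}\}$. Integrate both bounds and apply Theorem 1. $\square$

**Proof of Proposition 3.** Let $o_{t,i}$ be the oscillation of $g_{t,i}$. Since $d_t\in[0,1]$ on a product, $\sum_io_{t,i}\le1$. Run component $i$ on a tree with one internal node, using rate $\lambda/(1+m_i)$ and switching cost $m_i$. Inequality (8) applies with $2V\le\lambda o_{t,i}$. Because $m(a,b)\le\sum_im_i\mathbf 1\{a_i\ne b_i\}$, the total regret is at most $\sum_kC_k/\lambda+\lambda T$. Optimize $\lambda$. $\square$

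**Proof of Corollary 2.** Part (a) is Corollary 1 with one or two components.

For (b), put $\kappa=(1+m_W)/C_Z$ and $\epsilon=1/(2+2\kappa)$. Draw $z$ uniformly and $w$ independently from $\mu_W$, which gives mass $1-\epsilon$ to $w_0$ and spreads the rest uniformly. Definition 2 gives

$$\Gamma_\mu(z,w)\lesssim C_Z+(1+m_W)\log(1/\mu_W(w)).$$

Since $(1+m_W)\log(1/(1-\epsilon))\le C_Z$, Theorem 2(a) gives both upper bounds.

Conversely, suppose $R(z,w_0)\le B\sqrt{TC_Z}$. Let $R_-\le R_+$ be the regrets against $(z,w_0)$ and $(z,w)$, in increasing order, where $w\ne w_0$. Unless $R_+>T/400$, Lemma 6 gives

$$R_+^2\gtrsim(1+m_W)T\,\big(1+\log(R_+/R_-)\big).$$

In particular, $R_+/R_-\gtrsim\sqrt\kappa/B$. Substituting this back shows that the logarithmic term is necessary, with a constant depending only on $B$. Part (a) supplies the other terms. $\square$

### B.4 Small Losses and Sparse Feedback

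**Proof of Theorem 3.** *Upper bound.* Take the tree of Lemma 2(a) for $p=1/2$ and a nearly optimal prior. Its largest branch sum is $\Sigma\lesssim\sqrt\Lambda$. Use uniform child weights and $\eta_v=\lambda\sqrt{(\log N_v)/\Delta_v}$. Since $|M_u-M_v|\le M_u+M_v$,

$$V\le\sum_vq^\theta(v)\eta_v\Delta_vM_v=\sum_aq^\theta(a)d_t(a)\sum_{v\prec a}\eta_v\Delta_v\le\lambda\Sigma\,\langle q^\theta,d_t\rangle.$$

By (8) and Lemma 3, $\sum_t\chi_t\le(1+2\lambda\Sigma)(D_T(a)+\Sigma/\lambda)$. With $\lambda=L^{-1/2}$, the regret is at most $3\Sigma\sqrt L+2\Sigma^2\lesssim\sqrt{L\Lambda}$.

*Lower bound.* Take the tree of Lemma 2(b) for $p=1/2$, with smallest branch sum $P\gtrsim\sqrt\Lambda$.

Radii below one show that $\Gamma,\Lambda\ge\log K$. The tables of Proposition 2 with $T=\lfloor2L\rfloor$ have $\min_aD_T(a)\le L$ and force regret $\gtrsim\sqrt{L\log K}$. We may therefore assume $P>2\sqrt{\log K}$. Replace every node with $s_v=1$ by one of its leaves. All branch sums remain at least $P/2$.

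Let $n$ be the height of the tree, and let $L_0\in[3L,6L)$ be a power of two. By (5), every $s_v\le3\Lambda\le L_0$. Put $T=2^nL_0$, and give a node $v$ at depth $j$ blocks of length $\tau_v=2^{n-j}s_v$. These blocks are nested along each branch.

Give the children of $v$ independent uniform signs on its blocks, except that the first child receives the negatives of the second child's signs. Define

$$x_t(\text{root})=2^{-n},\qquad x_t(u)=x_t(v)(1+\xi_t(u))\ \text{ for each child }u\text{ of }v.$$

On the leaves, put $Y_t(a)=x_t(a)/100\in[0,1/100]$.

Signs along a branch are independent, so each leaf has mean total loss $L_0/100$. Telescope the forecasts as in Proposition 2. A node $v'$ at depth $j$ contributes at most $2^{j-n}\tau_{v'}/100=s_{v'}/100$. Leaves separating at $v$ therefore have forecasts within $4s_v/100\le m(a,b)/4$. By Lemma 4, every selector has expected loss at least $L_0/100$.

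Write $X(v)=\sum_tx_t(v)$. The value $x_t(v)$ is constant on each block of $v$, and each block where it is nonzero contributes $s_v$ to $X(v)$. There are thus $X(v)/s_v$ such *active* blocks. For a child $u$, the difference $X(u)-X(v)$ is $s_v$ times the sum of its signs on the active blocks.

Descend from the root, always choosing a child with the smallest $X$, to a leaf $a^\star$. The opposite signs ensure that $X$ never increases. Hence $D_T(a^\star)\le L_0/100\le L$ on every table. Given the signs of all nodes down to the depth of $v$, Lemma 5(b) bounds the expected decrease at $v$ from below by

$$c_0\sqrt{X(v)\min\{X(v),\,s_v\log N_v\}}.$$

If $X(a^\star)\ge L_0/2$, these quantities sum along the path to $\gtrsim\min\{L_0,\sqrt{L_0}\,P\}$. Otherwise the total decrease exceeds $L_0/2$. One of these two events has probability at least $1/2$, so

$$\mathbb E[L_0-X(a^\star)]\gtrsim\min\{L_0,\sqrt{L_0}\,P\}\gtrsim\sqrt{L\Lambda}.$$

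The expected regret is at least $\mathbb E[L_0-X(a^\star)]/100$. $\square$

**Proof of Corollary 3.** Pad the horizon with zero losses to form $n=\lceil T/K\rceil$ blocks of length $K$. In each block, probe every candidate once, in a fresh uniformly random order. This gives vectors in $[0,1]^{\mathcal C}$ whose means are the block averages. They are independent across blocks and independent of the deployment coins.

Feed these vectors to the marginal rule of Theorem 2(a) with horizon $n$ and switching cost $m/K$, and hold each configuration for one block. Let $\Gamma'_\mu$ denote the complexity for that cost. By unbiasedness and Lemma 1, the expected deployed loss is at most $K$ times the expected total charge. Thus

$$R(a)\lesssim K\sqrt{n\Gamma'_\mu(a)}\le\sqrt{2TK\,\Gamma'_\mu(a)}.$$

By scaling, $K\Gamma'_\mu$ is Definition 2 applied to the metric $m+K\mathbf 1\{a\ne b\}$. Its balls of radius $r\ge2K$ about $a$ contain $B(a,r/2)$. Splitting the integral at $2K$ gives $K\Gamma'_\mu(a)\lesssim K\log(1/\mu(a))+\Gamma_\mu(a)$. $\square$

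## C Limitations

The results concern expected regret against individual candidates in a finite family, with a known horizon and a known symmetric metric. They take the worst case over state effects and do not exploit beneficial histories. The selectors enumerate the candidates, and the constants are not optimized.

For products, the three norms differ by powers of the number of occupied scales, which is at most $1+\log_2(1+m_{\max})$. With only two components they agree up to constants. The improvement over (1) then comes from charging each coordinate its own horizon.

We do not claim that the probe term in Corollary 3 is sharp, and we do not treat deployment-only feedback.
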